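# Manifold Recovery in Euclidean and Directional Product Spaces: Minimax Rates When One Factor Is Noise-Free

Claude

*Autonomous unpublished manuscript*

**Abstract.** Density ridges serve as surrogates for a hidden manifold because, under Gaussian noise of fixed size, the manifold itself can be estimated only at logarithmic rates. We determine when this barrier disappears in a product of Euclidean and/or directional spaces whose first factor is recorded exactly. Let the exact and noisy factors have dimensions $D_1$ and $D_2$, and let the hidden manifold be generic, of dimension $d$ and sufficiently high smoothness $k$. The worst-case minimax exponent under Hausdorff loss is $k/(2k+d)$ if $d<D_1$, and $k/(2k+d+2\min\{D_2,\lfloor\sqrt d\rfloor\})$ if $d=D_1$. If $d>D_1$, no polynomial rate is possible. The noise level is arbitrary and unknown, and the manifold may fold over the exact factor. When $D_2=1$, we obtain the rate up to constants near every generic manifold.

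*Keywords:* Manifold estimation, Deconvolution, Directional data, Density ridge, Singularities of smooth maps.

## 1 Introduction

Scientific point clouds often gather around curves and surfaces, and their coordinates often belong to spaces of different kinds. Zhang and Chen (2021) developed mean shift methods for modes and density ridges on a product $\mathcal S_1\times\mathcal S_2$, where each factor is a Euclidean space or a unit sphere $\Omega_q\subset\mathbb R^{q+1}$. They assessed an estimated ridge by its distance from a hidden manifold, and they applied the method to galaxies recorded by sky position and redshift in $\Omega_2\times\mathbb R$.

A ridge need not approach the hidden manifold as the sample grows. For example, sample uniformly from the two circles $\Omega_1\times\{-1,1\}$ and add Gaussian noise of variance greater than one to the linear coordinate. The ridge of the resulting density is the single circle $\Omega_1\times\{0\}$. The usual reason for accepting such a bias is that recovering the manifold itself is too hard. Under isotropic Gaussian noise, Genovese et al. (2012a) proved a lower bound of order $1/\log n$, which motivated the ridge theory of Genovese et al. (2014).

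In a product space, however, the factors are measured separately. A galaxy survey determines directions far more accurately than distances. We therefore study the model in which $\mathcal S_1$ is observed exactly and $\mathcal S_2$ with noise of fixed size. If the manifold is a graph over $\mathcal S_1$, this is regression. A general manifold has several sheets over a point of $\mathcal S_1$. The noise mixes these sheets, and they merge along folds, cusps and higher singularities.

**Main Results.** Let $D_j=\dim\mathcal S_j$. Consider a fixed neighborhood of a generic $d$-dimensional manifold in a class of sufficiently high smoothness $k$.

- For $d\le D_1$, we recover the manifold with error $O\big((\log n/n)^{k/(2k+d+2c)}\big)$. Here $c=0$ if $d<D_1$. If $d=D_1$, then $c$ is the largest number of independent tangent directions at one point that lie along the noisy factor, and $c\le\min\{D_2,\lfloor\sqrt d\rfloor\}$. In particular, cusps give the same exponent as folds; see Section 3.
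- We prove matching lower bounds, including the logarithmic factor, which is absent exactly when $d=c^2$. They hold near every generic manifold with $c\le1$, and on an open set of manifolds with the largest possible $c$. For $d>D_1$, no polynomial rate is attainable near any manifold; see Section 4.
- These results give the exact rates for generic curves and surfaces in $\Omega_1\times\mathbb R$, $\Omega_1\times\Omega_1$ and $\Omega_2\times\mathbb R$, the spaces in the experiments of Zhang and Chen; see Section 5.

**Related Work.** Polynomial rates for manifold estimation are known when the noise vanishes with $n$ (Aamari and Levrard, 2019; Puchkin and Spokoiny, 2022; Qiao and Yao, 2026). They are also known for uniform noise in a tube thinner than the reach (Genovese et al., 2012b; Aizenbud and Sober, 2021). Capitao-Miniconi et al. (2023) use a product structure to handle unknown noise in both factors, and obtain logarithmic rates.

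Our model is also related to mixtures of nonparametric regressions (Huang et al., 2013; Aragam and Yang, 2023), where a fixed number of branches extend over the covariate space. Modal regression (Chen et al., 2016) allows the number of branches to vary, but its target has the bias seen in the example above. To our knowledge, minimax rates for a manifold that folds over the exact factor have not been obtained before.

Several ingredients are borrowed. Unbiased moment estimates and polynomial interpolation are established tools for finite mixtures (Lindsay, 1989; Wu and Yang, 2020). Polynomial approximation of near-critical sets follows Yomdin (1983). The use of Kergin interpolation for colliding zeros follows Gass and Stecconi (2024) and Ancona and Letendre (2023). The lower bound for $d>D_1$ adapts the oscillating manifolds of Genovese et al. (2012a).

### 1.1 Setup and Notation

Each $\mathcal S_j$ is $\mathbb R^{D_j}$ or $\Omega_{D_j}$. Fix a compact $C^\infty$ submanifold $M_0\subset\mathcal S_1\times\mathcal S_2$ without boundary, of dimension $1\le d<D_1+D_2$. Fix also an integer $k\ge3$, constants $L,\vartheta_0>0$ and $\Lambda>1$, and a small $\varepsilon_0>0$.

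Let $\mathcal V$ be the set of normal vector fields $s$ on $M_0$ with $\|s\|_\infty\le\varepsilon_0$ and $\|s\|_{C^{k-1,1}}\le L$. Write
$$\Phi_s(b)=\mathrm{Exp}_b(s(b))=(\pi_s(b),\psi_s(b)),\qquad M_s=\Phi_s(M_0).$$
Thus $\pi_0$ is the projection of $M_0$ to $\mathcal S_1$. We observe $n$ independent copies of $(X,Y)$, generated as follows.

1. A label $Z\in M_0$ has a density in $[1/\Lambda,\Lambda]$ relative to the uniform law. This density need not be smooth.
2. A latent point $(X,W)$ lies within distance $\tau$ of $\Phi_s(Z)$ and is otherwise arbitrary. The main case is $\tau=0$. Positive $\tau$ allows for thickness, or for small errors in the first factor.
3. Given $(Z,X,W)$, the variable $Y$ has density $K_\vartheta(W,\cdot)$. This is the density of $\mathcal N(W,\vartheta I)$ if $\mathcal S_2$ is Euclidean. If $\mathcal S_2$ is a sphere, it is the von Mises–Fisher density proportional to $\exp(\vartheta W^\top y)$.

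The minimax risk is
$$R_n(\tau)=\inf_{\widehat M}\ \sup\ \mathbb E\,\mathrm{Haus}(\widehat M,M_s).$$
The supremum runs over $s\in\mathcal V$, $|\vartheta-\vartheta_0|\le\varepsilon_0$, and all laws described above. The class does not shrink with $n$.

The letters $a$ and $C$ denote small and large positive constants that may depend on $M_0,k,L,\Lambda,\vartheta_0$, and in lower bounds on $\varepsilon_0$. Singular values are ordered as $\sigma_1\ge\dots\ge\sigma_d$. For a ball $B$, we write $2B$ for the concentric ball of twice the radius.

## 2 Background

### 2.1 Polynomials on the Noisy Factor

Put $(\mathcal K_\vartheta p)(w)=\int p(y)K_\vartheta(w,y)\,dy$. On polynomials of bounded degree, these operators are invertible, commute with one another, and depend smoothly on $\vartheta$. Indeed, $\mathcal K_\vartheta=e^{\vartheta\Delta/2}$ in the Gaussian case. On the sphere, the Funk–Hecke formula shows that $\mathcal K_\vartheta$ multiplies spherical harmonics of degree $l$ by
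$$I_{l+\nu}(\vartheta)/I_\nu(\vartheta)>0,\qquad \nu=(D_2-1)/2, \tag{1}$$
where $I_\nu$ is the modified Bessel function. Hence $(\mathcal K_\vartheta^{-1}p)(Y)$ is conditionally unbiased for $p(W)$.

For a $C^r$ function $G$ on a convex set, the *Kergin interpolant* at nodes $y_0,\dots,y_r$ is the polynomial
$$\sum_{j=0}^r\int_{\Sigma_j}d^jG\Big(\sum_{i=0}^j\theta_iy_i\Big)[y-y_0,\dots,y-y_{j-1}]\,d\theta, \tag{2}$$
where $\Sigma_j$ is the standard simplex, of volume $1/j!$. It matches $G$ at every node, and $dG$ at every repeated node (Kergin, 1980; Micchelli and Milman, 1980). On a bounded set, its coefficients are $O(\|G\|_{C^r})$ however close the nodes are. It tends to the Taylor polynomial when the nodes coalesce.

### 2.2 Singularities of the Projection to $\mathcal S_1$

Let $d\le D_1$. We call $M_0$ *regular* if $\pi=\pi_0$ satisfies the following conditions for some integer $\mu$.

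- **(A1) Finite multiplicity.** At each $b\in M_0$, in coordinates centered at $b$ and $\pi(b)$, the algebra of formal power series modulo the components of $\pi$ has dimension at most $\mu$.
- **(A2) Transverse crossings.** If $b\ne b'$ and $\pi(b)=\pi(b')$, the images of $d\pi_b$ and $d\pi_{b'}$ together span the tangent space of $\mathcal S_1$.
- **(A3) Transverse loss of rank.** At each $b$, the map $w\mapsto d^2\pi_b(w,\cdot)$ from $T_bM_0$ to $\mathrm{Hom}(\ker d\pi_b,\operatorname{coker}d\pi_b)$ is onto.

The dimension in (A1) is one at an immersive point, two at a fold, and three at a cusp. The next statement collects classical facts of Thom and Tougeron; see Appendix A.

**Proposition 1.** *There is a $\mu$ depending only on $d$ for which regular manifolds form an open dense set in the $C^\infty$ topology. If $D_2=1$, one can take $\mu=1+\lfloor d/(D_1-d+1)\rfloor$.*

The *corank* at $b$ is $\dim\ker d\pi_b$. For $d=D_1$, define
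$$c=\max_b\dim\ker d\pi_b,\qquad c^*=\min\{D_2,\lfloor\sqrt d\rfloor\}.$$
For $d<D_1$, put $c=c^*=0$. The kernel is tangent to $\mathcal S_2$, and (A3) gives $c^2\le d$. Therefore $c\le c^*$. Considering terms of degree at most one in (A1) gives $\mu\ge c+1$.

## 3 Recovery Algorithm on $\mathcal S_1\times\mathcal S_2$

### 3.1 Pitfall and Solution

- **Pitfall.** Suppose that $d=D_1$ and $\tau=0$. Given $X=x$, the law of $Y$ is a finite mixture with one atom for each sheet over $x$. One could try to fit this mixture in small bins of $x$. However, $m$ colliding atoms can be located only at rate $n^{-1/(4m-2)}$ in the worst case (Heinrich and Kahn, 2018), and the atoms are not Lipschitz in $x$ near a fold. Moreover, the weight of a sheet is proportional to $1/|\det d\pi|$, up to bounded factors. A nearly singular sheet can therefore hide the others.

- **Solution.** We estimate the normal displacement of the manifold, which stays smooth at the singularities. We show that every ball of radius $\ell$ on the manifold contains a ball of comparable radius over whose projection *all* sheets satisfy $\sigma_d(d\pi)\ge a\ell$ (Lemma A.3). Over this projection, a determinant supplies a polynomial in $y$ that equals one on the chosen sheet and zero on the others. Its size is $O(1/|\det d\pi|)$, regardless of how many sheets are nearly colliding (Lemma B.1). Applying $\mathcal K_\vartheta^{-1}$ to this polynomial lets us run local polynomial regression on one sheet without knowing which observations belong to it.

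### 3.2 The Algorithm and Its Rate of Convergence

Suppose that $s'\in\mathcal V$ has error at most $\delta$, and let $\ell$ be a small multiple of $\delta^{1/k}$. One round uses fresh observations to perform three steps, which are specified in Appendix B.

1. Estimate $\vartheta$ from a polynomial that vanishes to second order on the sheets of $M_{s'}$.
2. Cover $M_0$ by balls of radius $\ell$. On each ball, estimate $s-s'$ by the regression just described.
3. Choose $s''\in\mathcal V$ that agrees with all the local fits to within $\delta/4$.

With high probability, a round halves the error. We start from $s'=0$ and use batches of geometrically increasing size. Define
$$\alpha=\frac{k}{2k+d+2c},\qquad r_n=\begin{cases}(\log n/n)^\alpha,&d>c^2,\\ n^{-\alpha},&d=c^2.\end{cases}$$

**Theorem 2.** *Let $d\le D_1$, let $M_0$ be regular, and let $k\ge2\mu+1$. For every sufficiently small $\varepsilon_0$,*
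$$R_n(\tau)\le C(r_n+\tau)\qquad\text{for all }n\ge3\text{ and }\tau\ge0.$$

The estimator in Theorem 2 uses the class, and hence $M_0$ and $\vartheta_0$. A selection step removes this dependence.

**Corollary 3.** *Let $d\le D_1$ and $\tau=0$. There is an estimator depending only on $d$, $k$ and the two factor spaces such that*
$$\mathrm{Haus}(\widehat M,M)=O_P\big((\log n/n)^{k/(2k+d+2c^*)}\big).$$
*This holds for every regular $M$ with $2\mu+1\le k$, every sampling density bounded away from zero and infinity, and every $\vartheta>0$.*

## 4 Minimax Lower Bounds on $\mathcal S_1\times\mathcal S_2$

Let $d=D_1$, and let $b$ have corank $c\ge1$. The second derivative defines a quadratic map
$$q(t)=\tfrac12d^2\pi_b(t,t):\ \ker d\pi_b\longrightarrow\operatorname{coker}d\pi_b.$$
We call $b$ *split* if $q$ has no nonzero complex zero and some equation $q(t)=w_*$ has $2^c$ simple real solutions. The basic example is $q(t)=(t_1^2,\dots,t_c^2)$.

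**Theorem 4.** *The following statements hold for every small $\varepsilon_0>0$, even if $\vartheta$ is known.*

*(a) Assume the conditions of Theorem 2. If $c\le1$, or if $M_0$ has a split point of corank $c$, then $R_n(\tau)\ge a(r_n+\tau)$ for all large $n$ and all $\tau\in[0,1]$.*

*(b) If $d=D_1$, a nonempty open set of regular manifolds has $c=c^*$ and a split point of that corank.*

*(c) If $d>D_1$, then $n^\gamma R_n(0)\to\infty$ for every $M_0$, every $k\ge3$ and every $\gamma>0$.*

The proof is in Appendix C. Near a split point, $2^c$ sheets lie within distance of order $\ell$ from one another. We move them by $\epsilon$ in directions determined by their orientations, and adjust their weights. A residue identity cancels the singular terms, so that the observed density changes only by a relative amount of order $\epsilon\ell^c$. The affected piece contains about $n\ell^d$ observations, and smoothness permits $\epsilon\asymp\ell^k$. The balance $n\ell^d(\epsilon\ell^c)^2\asymp1$ gives the exponent $\alpha$.

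## 5 Examples

If $D_2=1$, then $d\le D_1$ and $c\le1$. Theorems 2 and 4 then determine $R_n(0)$ up to constants for every generic $M_0$.

| Hidden manifold | Space | Smoothness | Minimax rate |
|---|---|---|---|
| Curve with a fold | $\Omega_1\times\mathbb R$ or $\Omega_1\times\Omega_1$ | $k\ge5$ | $n^{-k/(2k+3)}$ |
| Filament | $\Omega_2\times\mathbb R$ | $k\ge3$ | $(\log n/n)^{k/(2k+1)}$ |
| Surface with a fold | $\Omega_2\times\mathbb R$ | $k\ge7$ | $(\log n/n)^{k/(2k+4)}$ |

The two circles in Section 1 form a regular manifold with $\mu=1$ and $c=0$. Although their ridge has the wrong location and topology, they are recovered at rate $(\log n/n)^{k/(2k+1)}$.

## 6 Conclusion and Future Work

With one exact factor, polynomial recovery of generic smooth manifolds is possible precisely when $d\le D_1$. In the critical case $d=D_1$, the worst-case cost is governed by the corank of the projection.

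Several questions remain. We do not know the rates for $k\le2\mu$, or the exact local rate when $c\ge2$ and no point is split. Our procedure is designed to establish rates, and we have not studied its computational cost. It would be useful to incorporate the sheet-selecting polynomials into a practical mean shift iteration.

## References

Aamari, E. and Levrard, C. (2019). Nonasymptotic rates for manifold, tangent space and curvature estimation. *Ann. Statist.* 47.

Aizenbud, Y. and Sober, B. (2021). Non-parametric estimation of manifolds from noisy data. arXiv:2105.04754.

Ancona, M. and Letendre, T. (2023). Multijet bundles and application to the finiteness of moments for zeros of Gaussian fields. arXiv:2307.10659.

Aragam, B. and Yang, R. (2023). Uniform consistency in nonparametric mixture models. *Ann. Statist.* 51.

Bochnak, J., Coste, M. and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.

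Capitao-Miniconi, J., Gassiat, É. and Lehéricy, L. (2023). Support and distribution inference from noisy data. arXiv:2304.09452.

Chen, Y.-C., Genovese, C., Tibshirani, R. and Wasserman, L. (2016). Nonparametric modal regression. *Ann. Statist.* 44.

Dudley, R. (1969). The speed of mean Glivenko–Cantelli convergence. *Ann. Math. Statist.* 40.

Gass, L. and Stecconi, M. (2024). The number of critical points of a Gaussian field: finiteness of moments. *Probab. Theory Related Fields* 190.

Genovese, C., Perone-Pacifico, M., Verdinelli, I. and Wasserman, L. (2012a). Manifold estimation and singular deconvolution under Hausdorff loss. *Ann. Statist.* 40.

Genovese, C., Perone-Pacifico, M., Verdinelli, I. and Wasserman, L. (2012b). Minimax manifold estimation. *J. Mach. Learn. Res.* 13.

Genovese, C., Perone-Pacifico, M., Verdinelli, I. and Wasserman, L. (2014). Nonparametric ridge estimation. *Ann. Statist.* 42.

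Golubitsky, M. and Guillemin, V. (1973). *Stable Mappings and Their Singularities*. Springer.

Griffiths, P. and Harris, J. (1978). *Principles of Algebraic Geometry*. Wiley.

Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.* 46.

Huang, M., Li, R. and Wang, S. (2013). Nonparametric mixture of regression models. *J. Amer. Statist. Assoc.* 108.

Kent, J. (1983). Identifiability of finite mixtures for directional data. *Ann. Statist.* 11.

Kergin, P. (1980). A natural interpolation of $C^K$ functions. *J. Approx. Theory* 29.

Lindsay, B. (1989). Moment matrices: applications in mixtures. *Ann. Statist.* 17.

Micchelli, C. and Milman, P. (1980). A formula for Kergin interpolation in $\mathbb R^k$. *J. Approx. Theory* 29.

Puchkin, N. and Spokoiny, V. (2022). Structure-adaptive manifold estimation. *J. Mach. Learn. Res.* 23.

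Qiao, W. and Yao, Z. (2026). Manifold fitting by log-density ridges under Gaussian noise. arXiv:2612.35270.

Tougeron, J.-C. (1972). *Idéaux de fonctions différentiables*. Springer.

Tsybakov, A. (2009). *Introduction to Nonparametric Estimation*. Springer.

Wongkew, R. (1993). Volumes of tubular neighbourhoods of real algebraic varieties. *Pacific J. Math.* 159.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48.

Yakowitz, S. and Spragins, J. (1968). On the identifiability of finite mixtures. *Ann. Math. Statist.* 39.

Yomdin, Y. (1983). The geometry of critical and near-critical values of differentiable mappings. *Math. Ann.* 264.

Zhang, Y. and Chen, Y.-C. (2021). Mode and ridge estimation in Euclidean and directional product spaces: a mean shift approach. arXiv:2110.08505.

---

# Supplement

- **Appendix A** proves uniform geometric estimates for the projection, and Proposition 1.
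- **Appendix B** specifies the estimator and proves Theorem 2 and Corollary 3.
- **Appendix C** proves Theorem 4.

## A Geometry of the Projection

### A.1 Uniform Consequences of Regularity

Let $M_0$ be regular and fix $x_*\in\pi_0(M_0)$. Its fibre is finite, by compactness and the proof of Lemma A.1(a) below. Choose small coordinate balls $O_1,\dots,O_m$ about the points of this fibre. Identify them with balls in $\mathbb R^d$ having disjoint closures, and put $O=\bigcup O_i$.

Choose a coordinate ball $O'$ about $x_*$, and then $\varepsilon_0$, so small that $\pi_s^{-1}(O')\subset\bigcup\frac12O_i$ for all $s\in\mathcal V$. Finitely many of the balls $\frac12O'$ cover all the sets $\pi_s(M_0)$. We work in these coordinates, where distances and volumes are comparable with the intrinsic ones.

**Lemma A.1.** *If the $O_i$ are small enough, there are $a_0,C>0$ such that every map $\pi$ sufficiently close to $\pi_0$ in $C^{\max(\mu,2)}(\overline O)$ has the following properties.*

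*(a) Each $O_i$ contains at most $\mu$ points of any fibre.*

*(b) The preimage of a ball of radius $r$ is covered by at most $m\mu$ balls of radius $Cr^{1/\mu}$ centered in that preimage.*

*(c) For all $b,b'\in O$ and unit vectors $v,\xi$,*
$$|d\pi_bv|+|\xi^\top d\pi_b|+|\xi^\top d^2\pi_b(v,\cdot)|\ge a_0, \tag{3}$$
$$|\pi(b)-\pi(b')|+|\xi^\top d\pi_b|+|\xi^\top d\pi_{b'}|\ge a_0|b-b'|. \tag{4}$$

*(d) If $d=D_1$, at least $d-c$ singular values of every $d\pi_b$ are at least $a_0$. If also $c\ge1$, then $\mathrm{vol}\{b:\sigma_{d-c+1}(d\pi_b)\le r\}\le Cr^{c^2}$.*

*Proof.* (a) Otherwise, there are maps $\pi^{(j)}$ whose $C^\mu$ distance from $\pi_0$ tends to zero on balls shrinking to the center of $O_i$, each taking some value $x_j$ at $\mu+1$ distinct points. The polynomials of degree at most $\mu$ that vanish at these points form a subspace of codimension $\mu+1$. Along a subsequence, these subspaces converge to a subspace $E$ of the same codimension.

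For any polynomial $p$, each component of $p\cdot(\pi^{(j)}-x_j)$ vanishes at the points, and so does its Kergin interpolant. By (2), the interpolants converge to the degree-$\mu$ Taylor polynomials of the components of $p\cdot(\pi_0-x_*)$. These Taylor polynomials therefore belong to $E$. The algebra in (A1) then has dimension at least $\mu+1$, a contradiction.

(b) Suppose that $b_0,\dots,b_\mu\in O_i$ are $\rho$-separated and have images within $r$ of $x$. The Lagrange polynomials
$$L_j(b)=\prod_{l\ne j}\frac{\langle b-b_l,b_j-b_l\rangle}{|b_j-b_l|^2}$$
have coefficients $O(\rho^{-\mu})$. The map $\pi+\sum_j(x-\pi(b_j))L_j$ sends all $\mu+1$ points to $x$. If $\rho=Cr^{1/\mu}$ with $C$ large, this map is close enough to $\pi_0$ to contradict (a). A maximal $\rho$-separated subset of the preimage in each $O_i$ gives the cover.

(c) By (A3), the three terms in (3) cannot vanish together for $\pi_0$. Compactness and continuity give (3).

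If $b'=b+tv$ lies in the same $O_i$ as $b$, with $0<t\le1$, then the left side of (4) is at least
$$|\pi(b')-\pi(b)|+\tfrac t2|\xi^\top d\pi_b|+\tfrac12|\xi^\top(d\pi_{b'}-d\pi_b)|.$$
After division by $t$, this is at least half the left side of (3), up to an error that tends to zero with the neighborhoods. For points in different balls, (4) follows from (A2) and continuity. Decrease $a_0$ if necessary.

(d) The first claim follows from continuity. Near a center of corank less than $c$, the set in the second claim is empty for small $r$. Near a center of corank $c$, take the Schur complement of an invertible $(d-c)\times(d-c)$ block of $d\pi_b$. Its norm is comparable with $\sigma_{d-c+1}(d\pi_b)$. By (A3), it is a submersion to $\mathbb R^{c\times c}$, uniformly over maps $C^2$-close to $\pi_0$. The volume bound follows. ∎

When $k\ge2\mu+1$ and $\varepsilon_0$ is small, the lemma applies to every $\pi_s$. Indeed, interpolation gives $\sup_{s\in\mathcal V}\|s\|_{C^{k-1}}\to0$ as $\varepsilon_0\to0$.

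*Proof of Proposition 1.* Small perturbations of $\pi_0$ preserve the embedding. Conditions (A2) and (A3) are residual by the multijet transversality theorem (Golubitsky and Guillemin, 1973).

For (A1), we recall the argument behind the finiteness theorem of Tougeron (1972). By Nakayama's lemma, the algebra has dimension at most $\mu$ exactly when its truncation at degree $\mu$ does. The $\mu$-jets that fail this rank condition form an algebraic set $E_\mu$. Put $\mu'=(\mu+1)^d$. Truncation maps $E_{\mu'}$ into $E_\mu$.

No fibre of this truncation is contained in $E_{\mu'}$. To see this, add $t_i^{\mu+1}$ to the $i$th component of a given $\mu$-jet, for each $i\le d$. The resulting algebra is spanned by the $\mu'$ monomials whose exponents are all at most $\mu$. Hence the codimension increases when $\mu$ is replaced by $\mu'$. After $d+1$ repetitions it exceeds $d$, and generic maps avoid the exceptional set.

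If $D_2=1$, the projection is locally $(u,t)\mapsto(u,g(u,t))$, with $t\in\mathbb R$ and $g\in\mathbb R^{D_1-d+1}$. Failure of (A1) means $\partial_tg=\dots=\partial_t^\mu g=0$. These are $\mu(D_1-d+1)>d$ conditions for the stated $\mu$.

Finally, (A1) and (A3) are open conditions on jets, and (4) shows that (A2) persists near a regular map. ∎

### A.2 Balls over Which All Sheets Are Well Conditioned

A semialgebraic set has *bounded complexity* if it is defined by a bounded number of polynomial conditions of bounded degree, with arbitrary coefficients. Projection, selection of a point from each fibre, and decomposition into $C^1$ pieces preserve bounded complexity (Bochnak et al., 1998).

**Lemma A.2.** *Let $B\subset\mathbb R^d$ be a ball of radius $\ell$. Let $E\subset B$ be semialgebraic of bounded complexity, with $\mathrm{vol}(E)\ge\mathrm{vol}(B)/4$.*

*(a) The set $E$ contains a ball of radius $a\ell$.*

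*(b) Given boundedly many semialgebraic functions $f_i$ on $E$ of bounded complexity, there is an interior point at which all are differentiable and $|df_i|\le N|f_i|/\ell$.*

*The constants $a$ and $N\ge1$ depend only on the complexity bounds.*

*Proof.* (a) The boundary of $E$ lies in a proper algebraic set of bounded degree. For $r\le\ell$, the $r$-neighborhood of such a set has volume at most $Cr\ell^{d-1}$ in $B$ (Wongkew, 1993). Take $r$ to be a small multiple of $\ell$.

(b) After removing a null set, we may assume that $E$ is open and the functions are $C^1$. Restrict one function $f$ to a line parallel to a coordinate axis. The set where $|f'|>N|f|/\ell$ consists of boundedly many points and intervals. Splitting at zeros, we may assume that $f\ne0$ on such an interval $I$.

On $I$, the function satisfies a nontrivial polynomial equation $\sum_jp_j(t)f(t)^j=0$ of bounded degree. Choose a subinterval $I'$ of length at least $|I|/C$ whose distance from every complex zero of every nonzero $p_j$ is at least $|I'|$. Each corresponding $\log|p_j|$ has bounded oscillation on $I'$.

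At every point, the two largest terms of the equation have comparable absolute values. Thus $\log|f|$ lies within a bounded distance of one of boundedly many numbers. By continuity, its oscillation on $I'$ is bounded. This oscillation is also at least $N|I'|/\ell$, so $|I|\le C\ell/N$. By Fubini's theorem, the exceptional sets for all functions and coordinate directions have total volume at most $C\,\mathrm{vol}(B)/N$. Take $N$ large, and enlarge it by a factor $\sqrt d$ to bound the full gradient. ∎

**Lemma A.3.** *Assume $k\ge2\mu+1$. There is $a>0$ with the following property. Let $\pi=\pi_s$ with $s\in\mathcal V$, and let $B$ be a ball of sufficiently small radius $\ell$ whose center projects into $\frac12O'$. Then there is a ball $B'=B(b_0,a\ell)$ with $3B'\subset B$ such that, for every $b\in3B'$:*

*(a) $\|d\pi_b-d\pi_{b_0}\|\le\frac14\sigma_d(d\pi_{b_0})$.*

*(b) Every $b'\in M_0$ with $|\pi(b')-\pi(b)|\le a\ell^2$ satisfies $\sigma_d(d\pi_{b'})\ge a\ell$. If $d<D_1$, it also satisfies $|b'-b|\le|\pi(b')-\pi(b)|/(a\ell)$.*

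*Proof.* By Lemma A.1(b), the preimage of the $\ell$-neighborhood of $\pi(B)$ is covered by boundedly many balls $B_j\subset O$, $j\ge1$, of radius $C\ell^{1/\mu}$. Put $B_0=B$. Let $P_j$ be the Taylor polynomial of $\pi$ of degree $k-1$ at the center of $B_j$. Since $k\ge2\mu+1$, we have, uniformly on $B_j$,
$$\pi-P_j=o(\ell^2),\qquad d\pi-dP_j=o(\ell),\qquad d^2\pi-d^2P_j=o(1). \tag{5}$$
We remove two exceptional sets from $B$. Their complexity, and hence the constant $N$ of Lemma A.2, does not depend on the thresholds used to define them.

- **Nearly singular points.** Put $a_1=a_0/(8N)$ and
$$E_0=\{b\in B:\sigma_d(dP_0(b))\le2a_1\ell\}.$$
Suppose that $\mathrm{vol}(E_0)\ge\mathrm{vol}(B)/4$. Select a semialgebraic unit vector $v(b)$ with $|dP_0v|\le2a_1\ell$. Lemma A.2(b) gives a point where $\|dv\|\le N/\ell$ and $\|d(dP_0v)\|\le2Na_1$. Since $d\le D_1$, some unit vector $\xi$ satisfies $|\xi^\top dP_0|\le2a_1\ell$ at this point. The product rule gives
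$$|\xi^\top d^2P_0(v,\cdot)|\le4Na_1=a_0/2.$$
For small $\ell$, this contradicts (3) and (5).

- **Points that share their projection with another nearly singular sheet.** For a small constant $a_2$, let $E_1$ consist of those $b\in B$ for which there are $j$, $b'\in B_j$ and a unit vector $\xi$ with
$$|b'-b|\ge\sqrt{a_2}\,\ell,\qquad |P_j(b')-P_0(b)|\le2a_2\ell^2,\qquad |\xi^\top dP_j(b')|\le2a_2\ell.$$
Suppose that $\mathrm{vol}(E_1)\ge\mathrm{vol}(B)/4$. Select $j$ and $b'$ semialgebraically. Apply Lemma A.2(b) to $j$ and to the components of $b'-b$ and $P_j(b')-P_0(b)$. At the resulting point, $j$ is locally constant. With $t=|b'-b|$, we have
$$\|db'-I\|\le Nt/\ell,\qquad \|dP_j(b')\,db'-dP_0(b)\|\le2Na_2\ell.$$
Consequently, $|\xi^\top dP_0(b)|\le2a_2\ell+2Na_2t+2Na_2\ell$. Equations (4) and (5) now give
$$a_0t\le2Na_2t+7Na_2\ell.$$
For small $a_2$, this contradicts $t\ge\sqrt{a_2}\,\ell$.

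Thus $B\setminus(E_0\cup E_1)$ has at least half the volume of $B$. By Lemma A.2(a), it contains a ball $3B'$ of radius comparable with $\ell$. On this ball, $\sigma_d(d\pi)\ge a_1\ell$. Shrinking it by a fixed factor gives (a).

For (b), let $b\in3B'$ and $|\pi(b')-\pi(b)|\le a_2\ell^2$. If $|b'-b|<\sqrt{a_2}\,\ell$ and $a_2$ is small, the bound on $d^2\pi$ gives
$$\sigma_d(d\pi_{b'})\ge a_1\ell/2,\qquad |\pi(b')-\pi(b)|\ge a_1\ell|b'-b|/2.$$
Otherwise, $b\notin E_1$ implies that $|\xi^\top d\pi_{b'}|\ge a_2\ell$ for every unit $\xi$. This forces $d=D_1$ and $\sigma_d(d\pi_{b'})\ge a_2\ell$. Take $a$ smaller than all the constants obtained. ∎

## B Proofs of Theorem 2 and Corollary 3

We first analyze one round. Fix $s'\in\mathcal V$, and assume
$$\|s-s'\|_\infty\le\delta,\qquad \ell=(\eta\delta)^{1/k},\qquad \tau\le\eta\delta. \tag{6}$$
The small constant $\eta$ is chosen in Lemma B.3. Afterwards, $\delta$ is required to be small in terms of $\eta$. The constants $a,C$ in the analysis of a round depend on neither. Since $k\ge2c+3$, we have $\delta/\ell^{c+2}\to0$ as $\delta\to0$. In particular, we may assume that $\delta\le\eta\ell^{c+2}$.

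Write $\pi=\pi_{s'}$ and $\psi=\psi_{s'}$. In a tubular neighborhood of $M_0$, define
$$F(\mathrm{Exp}_bv)=v-s'(b)$$
for normal vectors $v$, using local orthonormal frames. Then $F$ has bounded $C^{k-1}$ norm and vanishes on $M_{s'}$. Moreover,
$$F(X,W)=(s-s')(Z)+O(\tau),\qquad |X-\pi(Z)|+|W-\psi(Z)|\le C_0\delta. \tag{7}$$
If $\mathcal S_2$ is a sphere, extend $F$ by $F(x,y)=F(x,y/|y|)$.

Take the neighborhoods of Appendix A so small that, for $x\in O'$, the map $F(x,\cdot)$ is defined on a convex neighborhood of each $\psi(O_i)$. We may also assume that the different sets $\psi(O_i)$ are a fixed positive distance apart, because $M_0$ is embedded.

### B.1 Selecting a Sheet

Take $B$ and $B'$ as in Lemma A.3, and put
$$Q=\{x:\mathrm{dist}(x,\pi(B'))\le C_0\delta\},\qquad A=\{X\in Q,\ Z\in2B'\}.$$
By (7), $\{Z\in B'\}\subset A$. Let $J=|\det d\pi_{b_0}|$ if $d=D_1$, and $J=1$ otherwise. Then $a\ell^c\le J\le C$.

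**Lemma B.1.** *For $x\in Q$, one can construct from $s'$ a point $b(x)\in2B'$ and polynomials $U_x,V_x$ of bounded degree, with coefficients $O(1/J)$, such that:*

*(a) $\mathbb P(X\in Q)\le CJ\ell^{d-c}$.*

*(b) On $A$, we have $|Z-b(X)|\le C\delta/\ell$.*

*(c) On $\{X\in Q\}$,*
$$|U_X(W)-\mathbf 1_A|\le\frac{C\delta}{\ell J},\qquad |V_X(W)-\mathbf 1_AF(X,W)|\le\frac{C\delta^2}{\ell^2J}.$$

*Proof.* **Case 1: $d<D_1$.** Let $b(x)$ minimize $|\pi(b)-x|$ over $\overline{B'}$. If $X\in Q$, then $|\pi(Z)-\pi(b(X))|\le2C_0\delta$. Lemma A.3(b) gives $|Z-b(X)|\le C\delta/\ell$. Hence $A=\{X\in Q\}$, and (a) and (b) follow. Take $U_x=1$, and let $V_x$ be the affine Taylor polynomial of $F(x,\cdot)$ at $\psi(b(x))$. Taylor's theorem gives (c).

**Case 2: $d=D_1$.** By Lemma A.3(a), the map $\pi$ is injective on $3B'$, and its Jacobian there is comparable with $J$. We use the quantitative inverse function theorem: if $\sigma_d(d\pi_b)\ge a\ell$ and $|x-\pi(b)|=O(\delta)=o(\ell^2)$, then $x$ has a preimage within $O(\delta/\ell)$ of $b$.

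It follows that the $2C_0\delta$-neighborhood of $\pi(B')$ lies in $\pi(2B')$, which has volume $O(J\ell^d)$. Each point of $\pi(2B')$ has boundedly many preimages. At all of them, $|\det d\pi|\ge a\ell^c$, by Lemmas A.1(d) and A.3(b). The area formula and (7) prove (a).

Let $b(x)$ be the unique preimage of $x$ in $3B'$. It lies within $O(\delta/\ell)$ of $B'$. If $X\in Q$, Lemma A.3(b) applies to $b'=Z$, so $Z$ is within $O(\delta/\ell)$ of a preimage of $X$. This preimage is $b(X)$ exactly when $A$ occurs. This proves (b).

List the points of $\psi(\pi^{-1}(x))$ as $y_0,y_1,\dots$, with $y_0=\psi(b(x))$. Let $y_0,\dots,y_p$ be those coming from the same ball $O_i$ as $b(x)$, so that $p\le\mu-1$. Put $G=F(x,\cdot)$, and append the component $|y|^2-1$ if $\mathcal S_2$ is a sphere. Then $G$ is a square system vanishing at $y_0,\dots,y_p$, and
$$|\det dG(y_0)|\asymp J. \tag{8}$$
To verify (8), note that the columns of $d\Phi_{s'}$ and the rows of $dF$ are uniformly conditioned bases of orthogonal complementary subspaces. Complementary minors of an orthogonal matrix have equal absolute values. Hence $|\det d_yF|\asymp|\det d\pi|$. The radial equation contributes a factor of two.

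Let $P$ be the Kergin interpolant of $G$ at $y_0,y_0,y_1,\dots,y_p$. Its coefficients are bounded by (2). Write
$$P(y)=H(y)(y-y_0),\qquad H(y)=\int_0^1dP(y_0+t(y-y_0))\,dt.$$
For $1\le i\le p$, the matrix $H(y_i)$ is singular, because $P(y_i)=0$ and $y_i\ne y_0$. Using this classical Bezoutian construction, define
$$U_x(y)=\frac{\det H(y)}{\det H(y_0)}\prod_{i>p}\frac{|y-y_i|^2}{|y_0-y_i|^2},\qquad V_x=U_x\cdot(P_1,\dots,P_{D_2}).$$
The coefficients are $O(1/J)$, by (8) and the separation of the sets $\psi(O_i)$. At every point $y_i$,
$$U_x(y_i)=\mathbf 1_{i=0},\qquad V_x(y_i)=0,\qquad dV_x(y_i)=\mathbf 1_{i=0}\,d_yF(x,y_0).$$
On $\{X\in Q\}$, the point $W$ is within $O(\delta/\ell)$ of some $y_i$, with $i=0$ exactly on $A$. Taylor expansion at this point proves (c). ∎

### B.2 Estimating the Noise Level

Each round uses two independent batches of size $n'\le n$. Assume
$$\lambda:=n'\ell^{2k+d+2c}\ge1,\qquad n'\ell^{k+d+c}\ge n^{\alpha/2}. \tag{9}$$

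We use the following form of Bernstein's inequality. Suppose that $|\zeta|\le CJ^{-1}(1+|Y|)^N\mathbf 1\{X\in Q\}$ for a fixed $N$, and that $tJ\ge a/n$. Then the average $\bar\zeta$ over a batch satisfies
$$\mathbb P(|\bar\zeta-\mathbb E\zeta|>t)\le2\exp\left(-an'\min\left\{\frac{t^2J^2}{\mathbb P(X\in Q)},\frac{tJ}{(\log n)^N}\right\}\right)+Cn^{-3}. \tag{10}$$
Indeed, all conditional moments of $Y$ are bounded, so $\mathbb E\zeta^2\le CJ^{-2}\mathbb P(X\in Q)$. Truncate at $|Y|\le\log n$. The probability that this changes an observation, and $J$ times the resulting change in the mean, both decay faster than every power of $n$.

**Lemma B.2.** *If $\varepsilon_0$ is small, the first batch yields an estimate $\widehat\vartheta$ such that $|\widehat\vartheta-\vartheta|\le\ell^{k+c}$, except with probability $Ce^{-a\lambda}+Cn^{-3}$.*

*Proof.* By Lemma A.3, some $x_0\in\pi_0(M_0)$ has only immersive preimages. Fix small disjoint closed neighborhoods of them, and a much smaller ball $Q_0$ about $x_0$. For $x\in Q_0$, let $b_i(x)$ minimize $|\pi(b)-x|$ over the $i$th neighborhood. Define
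$$T_x(y)=\prod_i|y-\psi(b_i(x))|^2,\qquad \Psi(\theta)=\mathbb E\big[\mathbf 1_{Q_0}(X)(\mathcal K_\theta^{-1}T_X)(Y)\big].$$
On $\{X\in Q_0\}$, the point $W$ is within $O(\delta)$ of some $\psi(b_i(X))$. Hence $\Psi(\vartheta)=O(\delta^2)$. With $\mathcal L_\theta=\mathcal K_\theta^{-1}\partial_\theta\mathcal K_\theta$,
$$\Psi'(\theta)=-\mathbb E\big[\mathbf 1_{Q_0}(X)(\mathcal K_\vartheta\mathcal K_\theta^{-1}\mathcal L_\theta T_X)(W)\big].$$

Let $T$ be the polynomial obtained for $s'=0$ and $x=x_0$. We claim that $\mathcal L_{\vartheta_0}T$ has the same strict sign at all zeros of $T$. In the Gaussian case, it equals $\Delta T/2>0$ there. In the spherical case, solve $\Delta u=\vartheta_0^2u$ in the unit ball with boundary values $T\ge0$. The radial factors of this solution are $r^{-\nu}I_{l+\nu}(\vartheta_0r)/I_{l+\nu}(\vartheta_0)$. By (1), on the boundary,
$$\partial_ru=\vartheta_0\mathcal L_{\vartheta_0}T+\text{const}\cdot T.$$
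Hopf's lemma gives $\partial_ru<0$ at each zero of $T$, which proves the claim.

Choose $Q_0$ small, and then $\varepsilon_0$ and $\delta$ small. Continuity and $\mathbb P(X\in Q_0)\ge a$ give $|\Psi'|\ge a$ on $[\vartheta_0-\varepsilon_0,\vartheta_0+\varepsilon_0]$. Let $\widehat\Psi$ be the empirical version of $\Psi$, and let $\widehat\vartheta$ minimize $|\widehat\Psi|$ on this interval. Then
$$|\widehat\vartheta-\vartheta|\le C\big(\delta^2+\sup|\widehat\Psi-\Psi|\big).$$
Here $\delta^2=o(\ell^{k+c})$. Expanding $T_X$ and $\mathcal K_\theta^{-1}$ in a polynomial basis bounds the supremum by finitely many centered averages. Apply (10) to them with $Q=Q_0$, $J=1$ and $t=a\ell^{k+c}$. ∎

### B.3 Halving the Error

**Lemma B.3.** *There are $\eta,\delta_0>0$ such that, for $\delta\le\delta_0$, one round produces $s''\in\mathcal V$ with $\|s''-s'\|_\infty\le2\delta$. Under (6) and (9),*
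$$\mathbb P(\|s''-s\|_\infty>\delta/2)\le C\ell^{c^2-d}e^{-a\lambda}+Cn^{-2}.$$

*Proof.* Cover $M_0$, with bounded overlap, by coordinate balls $B$ of radius $\ell$ to which Lemma A.3 applies. For a ball with center $b_*$, let $\varphi(b)$ be the vector of monomials of degree less than $k$ in $(b-b_*)/\ell$. From the second batch, compute
$$\widehat\Gamma=\frac1{n'\ell^d}\sum_{X_i\in Q}\varphi(b(X_i))\varphi(b(X_i))^\top(\mathcal K_{\widehat\vartheta}^{-1}U_{X_i})(Y_i),$$
$$\widehat\gamma=\frac1{n'\ell^d}\sum_{X_i\in Q}\varphi(b(X_i))\,(\mathcal K_{\widehat\vartheta}^{-1}V_{X_i})(Y_i)^\top.$$
Put $\widehat\beta=\widehat\Gamma^{-1}\widehat\gamma$, or zero if $\widehat\Gamma$ is singular. Let $s''$ be the first element of a fixed countable dense subset of $\mathcal V$ that satisfies
$$\|s''-s'\|_\infty\le2\delta,\qquad |s''-s'-\widehat\beta^\top\varphi|\le\delta/4\quad\text{on every }B.$$
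If there is none, put $s''=s'$. We condition on the first batch and assume the conclusion of Lemma B.2.

**Bias.** Let $\beta^\top\varphi$ be the Taylor polynomial of $s-s'$ at $b_*$. Its error on $B$ is $O(\ell^k)$. Equivalence of norms on polynomials gives $\|\beta\|\le C\delta$. Put
$$\Gamma=\ell^{-d}\,\mathbb E[\mathbf 1_A\varphi(b(X))\varphi(b(X))^\top].$$
We have $\{Z\in B'\}\subset A\subset\{Z\in2B'\}$, and $\varphi(b(X))=\varphi(Z)+O(\delta/\ell^2)$ on $A$. Therefore $\Gamma\succeq aI$. By (7), on $A$,
$$F(X,W)=\beta^\top\varphi(b(X))+O(\ell^k+\tau+\delta^2/\ell^2).$$
Replacing $\vartheta$ by $\widehat\vartheta$ changes the conditional means of the polynomials by $O(\ell^{k+c}/J)$. Lemma B.1 now gives
$$\|\mathbb E\widehat\Gamma-\Gamma\|\le C(\delta\ell^{-c-1}+\ell^k)\le C\eta,$$
$$\|\mathbb E\widehat\gamma-\Gamma\beta\|\le C(\ell^k+\tau+\delta^2\ell^{-c-2})\le C\eta\delta.$$

Suppose that all entries of $\widehat\Gamma$ and $\widehat\gamma$ are within $\ell^k$ of their means. For small $\eta$, it follows that $\|\widehat\beta-\beta\|\le C\eta\delta$. Fix $\eta$ so that this implies
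$$|s-s'-\widehat\beta^\top\varphi|\le\delta/8\quad\text{on }B.$$
If this holds on every ball, then $s$ satisfies the constraints strictly. A feasible $s''$ therefore exists, and $\|s''-s\|_\infty\le\delta/2$.

**Fluctuations.** Apply (10) with $t=\ell^{k+d}$. By Lemma B.1(a) and (9), the failure probability for one ball is at most
$$C\exp(-a\lambda J/\ell^c)+Cn^{-3}.$$
There are $O(\ell^{-d})=O(n)$ balls. A union bound settles the case $c=0$.

For $c\ge1$, group the balls according to the integer $j\ge1$ with
$$(j-1)\ell<\sigma_{d-c+1}(d\pi_{b_0})\le j\ell.$$
Since $\sigma_d(d\pi_{b_0})\ge a\ell$, the balls in group $j$ have $J\ge aj\ell^c$. Singular values are Lipschitz, so Lemma A.1(d) bounds the size of this group by $C(j\ell)^{c^2}\ell^{-d}$. Finally, $\sum_{j\ge1}j^{c^2}e^{-a\lambda j}\le Ce^{-a\lambda}$ for $\lambda\ge1$. Adding the failure probability from Lemma B.2 completes the proof. ∎

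### B.4 Completion of the Proofs

*Proof of Theorem 2.* The constants above remain valid when $\varepsilon_0$ decreases, so take $\varepsilon_0\le\delta_0$. Put $\delta_j=2^{-j}\delta_0$. For a large constant $C_*$, let $j_*$ be the largest index with
$$\delta_{j_*}\ge C_*r_n+\tau/\eta.$$
If there is no such index, or if $n$ is bounded, the estimator $M_0$ suffices.

Otherwise, start from $s'=0$ and run rounds $j=0,\dots,j_*$ with $\delta=\delta_j$ and $n'=n_j=\lfloor2^{j-j_*-2}n\rfloor$. Together, these rounds use at most $n$ observations. Since $2^{j_*}\le Cn^\alpha$ and $1/\alpha>2$,
$$\lambda_j=n_j(\eta\delta_j)^{1/\alpha}\ge2^{j_*-j-3}(\eta C_*)^{1/\alpha}\,nr_n^{1/\alpha},\qquad n_j\ell_j^{k+d+c}\ge an^\alpha.$$
Thus (9) holds.

The quantity $nr_n^{1/\alpha}$ equals $\log n$ if $d>c^2$, and equals one if $d=c^2$. In the latter case, the factor $\ell^{c^2-d}$ in Lemma B.3 is also one. In both cases, for large $C_*$, the probability that the first failure occurs in round $j$ is at most
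$$C\exp(-2^{j_*-j})+Cn^{-2}.$$
After such a failure, the final error is at most $\delta_j+\sum_{i\ge j}2\delta_i\le5\delta_j$. The final estimate therefore satisfies
$$\mathbb E\|\widehat s-s\|_\infty\le\delta_{j_*}+C\delta_{j_*}\sum_{i\ge0}2^ie^{-2^i}+Cn^{-2}\le C(r_n+\tau).$$
Since $\mathrm{Haus}(M_{\widehat s},M_s)\le C\|\widehat s-s\|_\infty$, the theorem follows. ∎

*Proof of Corollary 3.* For each integer $\Lambda\ge2$, apply Theorem 2 around every admissible pair $(M_0,\vartheta_0)$. The space of these pairs is second countable. Hence countably many classes $\mathcal P_1,\mathcal P_2,\dots$ of observation laws contain all the laws in the corollary. Each class is weakly compact, by the Arzelà–Ascoli theorem and weak-* compactness of bounded densities.

Choose the first class within bounded-Lipschitz distance $1/\log n$ of the empirical measure, and use its estimator. Use $\mathcal P_1$ if there is no such class. The empirical measure converges at a polynomial rate in this distance (Dudley, 1969). With probability tending to one, the selected class is therefore the first one that contains the true law.

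This class assigns the correct manifold to the law. Indeed, $Y$ given $X$ is a finite Gaussian or von Mises–Fisher mixture, and such mixtures are identifiable (Yakowitz and Spragins, 1968; Kent, 1983). The observation law thus determines the law of $(X,W)$ and its support. Apply Theorem 2 and $c\le c^*$. ∎

## C Proof of Theorem 4

Fix $\vartheta=\vartheta_0$. Any embedding sufficiently $C^k$-close to the inclusion of $M_0$ has image $M_s$ for some $s\in\mathcal V$. It also carries densities sufficiently close to one to admissible densities. We use this fact for all the perturbations below.

We use the standard testing bounds in Tsybakov (2009, Theorems 2.2 and 2.5). They give risk at least $a\epsilon$ for hypotheses separated by $\epsilon$ in either of two situations:

- There are two hypotheses whose $n$-sample laws have bounded Kullback–Leibler divergence, or total variation distance at most $1/2$.
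- There are $N\ge2$ alternatives, each with $n$-sample divergence at most $\frac1{10}\log N$ from a common null.

For $0<\tau\le1$, choose $s\in\mathcal V$ with $\|s\|_\infty=a\tau$. A uniform latent point on $M_0$ is admissible for both $M_0$ and $M_s$. Thus $R_n(\tau)\ge a\tau$. Since also $R_n(\tau)\ge R_n(0)$, it remains to consider $\tau=0$. Throughout, $\epsilon=\eta\ell^k$ with $\eta$ a small constant, and $\chi$ is a smooth bump function with maximum one.

### C.1 Part (a) for $c=0$

Near an immersive point of $\pi_0$, choose $N\asymp\ell^{-d}$ disjoint balls of radius $\ell$, with centers $b_j$. For the $j$th alternative, add $\epsilon\chi((b-b_j)/\ell)$ to one coordinate of $\psi_0(b)$, and keep $\pi_0$ and the law of $b$ unchanged.

The direction of this displacement is not tangent to $M_0$, so the manifolds are separated by $a\epsilon$. Revealing $b$ can only increase the divergence. The $n$-sample divergence is therefore at most $Cn\epsilon^2\ell^d$. Take $\ell=(\log n/n)^{1/(2k+d)}$.

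### C.2 Part (a) for $c\ge1$

Near a point of corank $c$, choose analytic coordinates in the two factors so that $M_0$ is given by
$$x=(u,g(u,t)),\qquad W=(t,h(u,t)),\qquad u\in\mathbb R^{d-c},\quad t\in\mathbb R^c, \tag{11}$$
with $g(0)=0$ and $g_t(0)=0$. By (A3), the map $g_t$ is a submersion to $\mathbb R^{c\times c}$ near zero. Hence $\Sigma=\{g_t=0\}$ is a manifold of dimension $d-c^2$.

If $c=1$, some point of $\Sigma$ has $g_{tt}\ne0$ and is therefore split. Otherwise, $\partial_t$ would be tangent to $\Sigma$ everywhere. The projection would then be constant along a segment, contradicting (A1). We may thus assume in all cases that the origin is split.

**The null hypothesis.** Using a cutoff, replace $g$ and $h$ near zero by their Taylor polynomials of degree $k$. On a small fixed neighborhood, this is an arbitrarily small $C^k$ change, and it preserves the 2-jet at zero. Choose a sampling law close to uniform that equals $\rho_0\,du\,dt$ near zero, with $\rho_0$ constant.

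The kernel $\kappa(u,t;y)=K_{\vartheta_0}((t,h(u,t)),y)$ extends holomorphically in $(u,t)$ to a fixed closed polydisc. Let $H_+(y)$ be its maximum modulus there, and let $H_-(y)$ be its minimum over the real part. Then
$$\int\frac{H_+(y)^2}{H_-(y)}\,dy<\infty. \tag{12}$$
This is immediate on the sphere. In the Gaussian case, both functions are $\exp(-|y|^2/(2\vartheta_0)+O(1+|y|))$.

**A residue identity.** The quadratic part $q$ of $g(0,\cdot)$ has no nonzero complex zero, so $g(0,\cdot)$ has multiplicity $2^c$ at zero. For all $x=(u,w)$ near zero, the equation $g(u,t)=w$ has $2^c$ roots, counted with multiplicity, in a small fixed complex ball.

When these roots $t_i$ are simple, the continuity principle for residues (Griffiths and Harris, 1978, Chapter 5) states that
$$S(x,y):=\sum_{i=1}^{2^c}\frac{\kappa(u,t_i;y)}{\det g_t(u,t_i)}=\mathrm{const}\int_{\mathcal C}\frac{\kappa(u,t;y)\,dt_1\cdots dt_c}{\prod_j(g_j(u,t)-w_j)}.$$
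Here $\mathcal C$ is a fixed compact cycle in the ball on which no $g_j(0,\cdot)$ vanishes. Differentiation under the integral gives, uniformly for $x$ near zero,
$$|\partial_{w_1}S(x,y)|\le CH_+(y). \tag{13}$$

**The alternatives.** For $z=(u_z,t_z)\in\Sigma$ near zero, rescale by
$$u=u_z+\ell\bar u,\qquad t=t_z+\ell\bar t,\qquad w=g(u,t_z)+\ell^2\bar w.$$
The equation $g(u,t)=w$ becomes $\bar g(\bar u,\bar t)=\bar w$, where $\bar g=\ell^{-2}[g(u,t)-g(u,t_z)]$. Because $g_t(z)=0$, the polynomial $\bar g$ has bounded coefficients. Also, $\bar g(0,\cdot)\to q$ as $z\to0$ and $\ell\to0$.

By the implicit function theorem, there are $2^c$ disjoint real solution branches on a fixed small ball about $(\bar u,\bar w)=(0,w_*)$. Their derivatives of each fixed order are uniformly bounded in the rescaled variables, and $|\det g_t|\asymp\ell^c$ on them. Let $\mathcal D_z$ be the corresponding set of points $x$. Its volume is of order $\ell^{d-c}\ell^{2c}=\ell^{d+c}$.

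The $i$th branch contributes $\rho_0f_i$ to the density of $(X,Y)$, where
$$f_i(x,y)=\frac{\kappa(u,t_i(x);y)}{|\det g_t(u,t_i(x))|}.$$
Let $\varsigma_i$ be the sign of the determinant. On $\mathcal D_z$,
$$\sum_i\varsigma_if_i=S,\qquad f_i\ge a\ell^{-c}H_-,\qquad |\partial_{w_1}^2f_i|\le C\ell^{-c-4}H_+. \tag{14}$$

Take $\chi(\bar u,\bar w)$ supported inside the rescaled ball, and let $e$ be the unit vector in the $w_1$ direction. Define
$$\Theta_i(x)=x+\varsigma_i\epsilon\chi(\bar u,\bar w)e.$$
This is a diffeomorphism of $\mathcal D_z$ that equals the identity near the boundary. On the $i$th branch, replace $(u,g)$ by $(u,\tilde g)=\Theta_i^{-1}(u,g)$. Leave $h$ and the rest of the manifold unchanged.

In rescaled coordinates, the change has $C^k$ norm $O(\epsilon/\ell^2)$. Consequently,
$$\sup|\tilde g-g|=\epsilon,\qquad \|d^j(\tilde g-g)\|_\infty\le C\epsilon\ell^{-j}\quad(j\le k).$$
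For small $\eta$, the new manifold is admissible. It is at Hausdorff distance at least $a\epsilon$ from the null, since both are Lipschitz graphs over $(u,t)$.

Give the new $i$th branch the $x$-density $\rho_0/|\det g_t(u,t_i(\Theta_ix))|$. Relative to $du\,dt$, this equals $\rho_0/\det d\Theta_i=\rho_0(1+O(\epsilon/\ell^2))$. The resulting measure is therefore admissible after normalization.

**The divergence.** Before normalization, the observed density changes by
$$\Delta_z(x,y)=\rho_0\sum_i[f_i(\Theta_ix,y)-f_i(x,y)]=\rho_0\epsilon\chi\,\partial_{w_1}S+O(\epsilon^2\ell^{-c-4}H_+).$$
Since $k\ge2c+3\ge c+4$, equation (13) gives $|\Delta_z|\le C\epsilon H_+$. Let $p_0$ be the null density. By (12) and (14),
$$\int\frac{\Delta_z^2}{p_0}\le C\epsilon^2\ell^c\,\mathrm{vol}(\mathcal D_z)\le C\epsilon^2\ell^{d+2c}.$$
Put $m_z=\int\Delta_z$, which tends to zero. The normalized density $p_z=(p_0+\Delta_z)/(1+m_z)$ satisfies
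$$\mathrm{KL}(p_z,p_0)\le\int\frac{(p_z-p_0)^2}{p_0}=\frac{\int\Delta_z^2/p_0-m_z^2}{(1+m_z)^2}\le C\eta^2\ell^{2k+d+2c}.$$

If $d=c^2$, use the single alternative $z=0$ and take $\ell=n^{-1/(2k+d+2c)}$. If $d>c^2$, choose $N\asymp1/\ell$ points $z$ on a small fixed arc of $\Sigma$, spaced by a large multiple of $\ell$. Their perturbations have disjoint supports in $(u,t)$, so the manifolds are pairwise separated by $a\epsilon$. Take $\ell=(\log n/n)^{1/(2k+d+2c)}$. In both cases, the testing bounds give $R_n(0)\ge ar_n$.

### C.3 Part (b)

Let $c=c^*$. Since $c^2-c\le d-c$, we may label some coordinates of $u$ as $u_{ij}$, for $1\le i\ne j\le c$. Since $c\le D_2$, we may use (11) with
$$g_i(u,t)=t_i^2+\sum_{j\ne i}u_{ij}t_j,\qquad h=0.$$
This graph is the image of a coordinate plane under a local diffeomorphism. Applying that diffeomorphism to a small $d$-sphere with a flat piece gives a compact manifold containing the graph near zero.

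The map $g_t$ is a submersion at zero, and $q(t)=(t_1^2,\dots,t_c^2)$. Every $C^2$-close manifold therefore has a nearby point of corank $c$ whose quadratic map is close to $q$. Being split is an open condition on the quadratic map. Intersecting this open set of manifolds with the open dense set of Proposition 1 proves (b).

### C.4 Part (c)

After an arbitrarily small smooth perturbation, the projection is a submersion at some point. Near that point, the manifold is given by $W=(t,h(x,t))$, with $t\in\mathbb R^{d-D_1}$ and $h\in\mathbb R^{D_1+D_2-d}$. Both dimensions are positive. Choose a sampling law equal to $\rho_0\,dx\,dt$ there.

Let $\omega$ be smooth, with $\omega(0)=1$ and $\omega(\theta+1)=-\omega(\theta)$. Take a unit vector $e$ and a bump $\chi(x,t)$ of small fixed support with $\chi(0)=1$. Define
$$h_\pm(x,t)=h(x,t)\pm\epsilon\chi(x,t)\omega(t_1/\ell)e.$$
For small $\eta$, these give admissible manifolds separated by $a\epsilon$. Keep the same law of $(x,t)$ under both hypotheses, and put
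$$\Xi(x,t,\theta,y)=K_{\vartheta_0}((t,h+\epsilon\chi\omega(\theta)e),y)-K_{\vartheta_0}((t,h-\epsilon\chi\omega(\theta)e),y).$$
This function is smooth and compactly supported in $(x,t)$. For fixed $(x,y)$, let
$$I(v)=\int\Xi(x,t+ve_1,t_1/\ell,y)\,dt.$$
The observed densities differ by $\rho_0I(0)$.

A change of variables gives $I(v+\ell)=-I(v)$. Thus the $N$th finite difference of $I$ at zero, with step $\ell$, equals $(-2)^NI(0)$. It follows that
$$|I(0)|\le(\ell/2)^N\sup_v|I^{(N)}(v)|.$$
The derivatives on the right do not act on the argument $t_1/\ell$. They are bounded, uniformly in $\ell$, by an integrable function of $(x,y)$. The total variation distance between the two $n$-sample laws is therefore at most $C_Nn\ell^N$.

Taking $\ell=(2C_Nn)^{-1/N}$ gives $R_n(0)\ge a_Nn^{-k/N}$ for all large $n$. Since $N$ is arbitrary, (c) follows. ∎
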